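\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}

\title{A Dimension Criterion for the Convergence of Dynamic Mode Decomposition with Spectral Constraints}
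\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Hermitian and measure-preserving Dynamic Mode Decomposition (DMD) return normal matrices with spectrum on a line and a circle, respectively, and both yield convergent spectral measures. We ask which closed sets $S$ can take the place of the line and the circle. Consider deterministic rules that receive only the Extended DMD matrix, in an arbitrary orthonormal basis, and return a normal matrix with spectrum in $S\subset\C$. We prove that a convergent rule exists if and only if $S$ has empty interior. The obstruction is a Fredholm index, and it persists for exact data and nested dictionaries. In particular, taking the nearest normal matrix diverges for some stochastic Koopman operator and a Baire-generic orthonormal dictionary. For commuting self-adjoint operators, possibly unbounded, and closed semialgebraic $S\subset\R^k$, the criterion is $\dim S\le1$. The least-squares rule of physics-informed DMD is more restricted: among finite sets, compact arcs and Jordan curves, it converges for all bounded consistent inputs exactly when $S$ is collinear or an ellipse. Finally, we give an explicit algorithm that converges for every $S$ when supplied with one random number or, under a core assumption, with exact residual matrices.
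\end{abstract}

\end{frontmatter}

\section{Introduction}

Let a deterministic or random dynamical system
\[
\mathbf{x}_{n+1}=\mathbf{F}(\mathbf{x}_n,\tau_n),\quad n\in\mathbb{N},
\]
evolve on a measure space $(\Omega,\omega)$, with independent, identically distributed noise variables $\tau_n$. Its \textit{Koopman operator} acts on observables in $L^2(\Omega,\omega)$ by $[\K g](\mathbf{x})=\mathbb{E}\,g(\mathbf{F}(\mathbf{x},\tau))$. When $\K$ is normal, its spectral measures determine the correlations of the system. \textit{Extended Dynamic Mode Decomposition} (EDMD)~\cite{williams} estimates finite sections of $\K$ from snapshots. For bounded $\K$, these converge strongly~\cite{korda}, but they are usually not normal and so have no spectral measures of their own.

\textit{Physics-informed DMD} (piDMD)~\cite{baddoo} restores lost structure by adding a constraint to the least-squares problem. Two cases are known to give weakly convergent spectral measures. Colbrook treated the unitary constraint~\cite{mpedmd}. Boull\'e and Colbrook treated the Hermitian constraint, including unbounded operators, and asked under which conditions methods of this type converge~\cite{bc}. The question also appears in the survey~\cite{multiverse}.

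Both cases are \textit{spectral constraints}: the computed matrix must be normal, with spectrum in a prescribed closed set $S$. Other choices of $S$ are just as natural. Roots of unity encode periodicity, a circular arc encodes a frequency band, and the unit disc covers all normal Markov operators. Sets $S\subset\R^k$ describe commuting families, such as a Hamiltonian together with its conserved quantities. We answer the question for spectral constraints at three levels.

\begin{enumerate}[label=(\roman*)]
\item \textit{Least squares} (Theorem~\ref{thm:ls}). If $S\subset\C$ is finite, a compact arc or a Jordan curve, then piDMD converges for every bounded consistent input if and only if $S$ is collinear or an ellipse.
\item \textit{Arbitrary deterministic rules} (Theorem~\ref{thm:main}, our main result). If $S\subset\R^k$ is closed, and either $k=2$ or $S$ is semialgebraic, then a convergent rule exists if and only if $\dim S\le1$. For planar sets, the failure occurs with exact data and nested dictionaries.
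\item \textit{Additional input} (Theorem~\ref{thm:bisect}). One random number suffices for almost sure convergence for every $S$. Under the core assumption of~\cite{bc}, the extra matrices of Residual DMD~\cite{resdmd}, known exactly, give a deterministic alternative.
\end{enumerate}

In (ii), a rule sees only the approximating matrices, in an arbitrary orthonormal basis. This is the information used by Hermitian DMD and measure-preserving EDMD. We make no claim against methods that exploit an ordering of the dictionary, or about specific dictionaries such as Fourier bases. Our obstruction differs from the limits on learning spectra from snapshots in~\cite{limits}, and from the failure of the core assumption studied in~\cite{box}. It arises from imposing the structure, even though the unconstrained approximations converge.

The closest mathematical precedents concern almost commuting matrices. The positive half of (ii) uses an extension of Lin's theorem~\cite{lin} due to Eilers, Loring and Pedersen~\cite{elp} and to Enders and Shulman~\cite{es}. These results require a small commutator in operator norm, which finite sections do not have. We reduce to that case by cutting into almost reducing blocks, a strategy also used by Friis and R{\o}rdam~\cite{fr}. The negative half adapts the weighted shifts and index arguments of~\cite{bdf,davidson,st}. The dimension threshold parallels the theorem of S{\o}rensen and Thiel~\cite{st} on semiprojectivity of $C(X)$, although we need no local regularity of planar $S$.

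Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:ls} treats least squares. Section~\ref{sec:general} proves the dimension criterion. Section~\ref{sec:bisect} presents the algorithm behind (iii).

\section{Preliminaries}\label{sec:prelim}

\subsection{Spectral measures and spectral constraints}

Let $\Hc$ be a separable infinite-dimensional Hilbert space. Let $\Lc=(\Lc_1,\dots,\Lc_k)$ be self-adjoint operators on $\Hc$, possibly unbounded, whose spectral projections commute. Their joint projection-valued measure $\Ec$ defines scalar measures $\mu_g=\langle\Ec(\cdot)g,g\rangle$ on $\R^k$. We assume that $\Ec$ is supported in a given nonempty closed set $S\subset\R^k$.

We write $\Nc_n(S)$ for the set of commuting $k$-tuples of Hermitian $n\times n$ matrices with joint spectrum in $S$. For $k=2$ we identify $\R^2$ with $\C$, the pair $\Lc$ with the normal operator $\K=\Lc_1+i\Lc_2$, and pairs of Hermitian matrices with complex matrices. Then $\Nc_n(S)$ consists of the normal matrices with spectrum in $S$.

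Dimension always means covering dimension. A subset of the plane has dimension two exactly when it has an interior point~\cite{engelking}.

\subsection{Constrained least squares}

Let $\Psi_X$ and $\Psi_Y$ hold the dictionary evaluated at the snapshots, with rows scaled by the square roots of the quadrature weights. Assume that $G=\Psi_X^*\Psi_X$ is invertible. The formulation of piDMD in~\cite{mpedmd,bc} minimizes $\|\Psi_YG^{-1/2}-\Psi_XG^{-1/2}B\|_\F$ over admissible $B$. Since $\Psi_XG^{-1/2}$ has orthonormal columns, for a spectral constraint this is the problem
\begin{equation}\label{eq:ls}
\min_{B\in\Nc_n(S)}\|A-B\|_\F,\qquad A=G^{-1/2}\Psi_X^*\Psi_YG^{-1/2}.
\end{equation}
Here $A$ is the EDMD matrix in orthonormal coordinates. The choice $S=\R$ gives Hermitian DMD, and the unit circle gives measure-preserving EDMD. The choice $S=\C$ gives the nearest normal matrix problem~\cite{ruhe}.

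\subsection{Consistent sequences and convergent rules}

An orthonormal basis of a dictionary space is encoded by an isometry $W:\C^n\to\Hc$.

\begin{definition}\label{def:rule}
A \textit{consistent sequence} for $\Lc$ consists of isometries $W_N:\C^{n_N}\to\Hc$ and $k$-tuples $A_N$ of Hermitian matrices such that, strongly,
\[
W_NW_N^*\to I,\qquad W_N(A_{N,a}-z)^{-1}W_N^*\to(\Lc_a-z)^{-1}
\]
for $1\le a\le k$ and $z\notin\R$. It is \textit{bounded} if the matrices are uniformly bounded.

A \textit{rule for $S$} is any map $\Phi$ that sends each $k$-tuple of Hermitian $n\times n$ matrices to an element of $\Nc_n(S)$, for every $n$. The rule \textit{converges} if, for every $\Lc$ with joint spectrum in $S$, every consistent sequence and every $g\in\Hc$, the spectral measure of $\Phi(A_N)$ with respect to $W_N^*g$ converges weakly to $\mu_g$.
\end{definition}

We impose no continuity or computability on a rule. The basic examples of consistent sequences are the exact finite sections $A_{N,a}=W_N^*\Lc_aW_N$, which are the large-data limits of EDMD and Hermitian DMD. By~\cite[Section 4]{bc}, they are consistent under the following assumption.

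\begin{assumption}\label{ass:core}
The projections $P_N=W_NW_N^*$ converge strongly to $I$. For each $a$, $\ran W_N\subset\mathcal{D}(\Lc_a)$, and $\Lc_aP_Nu\to\Lc_au$ for all $u$ in some core of $\Lc_a$.
\end{assumption}

For bounded operators, only $P_N\to I$ is needed. Data errors that tend to zero in norm preserve consistency.

We use two standard facts. First, for a consistent sequence,
\begin{equation}\label{eq:fc}
W_Nf(A_{N,a})W_N^*g\to f(\Lc_a)g
\end{equation}
for every bounded Borel function $f$ that is continuous almost everywhere for the spectral measure of $\Lc_a$ at $g$. For continuous $f$ this is~\cite[Theorem VIII.20]{rs}, and the general case follows by squeezing between continuous functions.

Second, let $B_N$ be uniformly bounded normal matrices and let $\K$ be bounded. Then the spectral measures converge weakly for all $g$ if and only if
\begin{equation}\label{eq:star}
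W_NB_NW_N^*\to\K\quad\text{and}\quad W_NB_N^*W_N^*\to\K^*\quad\text{strongly}.
\end{equation}
Indeed, \eqref{eq:star} gives convergence of all moments. Conversely, testing with $z$ and $|z|^2$ gives weak operator convergence together with convergence of the norms on each vector.

\section{Physics-informed Dynamic Mode Decomposition}\label{sec:ls}

In this section $S\subset\C$ is compact. We first treat ellipses. Since we have no closed formula for the minimizer, we work with its optimality conditions.

\begin{lemma}\label{lem:ellipse}
Let $S$ be an ellipse, and let $(W_N,A_N)$ be a bounded consistent sequence for a normal operator $\K$ with spectrum in $S$. Then any minimizers $B_N$ of \eqref{eq:ls} satisfy \eqref{eq:star}.
\end{lemma}

\begin{proof}
After a complex affine change of variable, $S=\{z+\kappa\bar z:|z|=1\}$ with $0\le\kappa<1$. We suppress $N$ and write $B=U+\kappa U^*$ and $\K=U_0+\kappa U_0^*$, with $U$ and $U_0$ unitary. Put
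\[
M=A+\kappa A^*,\qquad H=(M-2\kappa U^*)U^*,\qquad c=1+\kappa^2.
\]
Then $U$ minimizes $\re\tr(\kappa U^2-M^*U)$ over the unitary group. Compare $U$ with $(I+\alpha vv^*)U$, where $\|v\|=1$ and $\alpha=e^{i\theta}-1$. This gives
\[
-\re\big(\alpha\langle H^*v,v\rangle\big)+\kappa\re\big(\alpha^2\langle Uv,v\rangle^2\big)\ge0.
\]
The term of first order in $\theta$ shows that $H=H^*$. Since $-2\re\alpha=|\alpha|^2$ and $\alpha^2=-e^{i\theta}|\alpha|^2$, we then obtain $\langle Hv,v\rangle\ge2\kappa|\langle Uv,v\rangle|^2$. As $2\kappa t^2-4\kappa t+c\ge(1-\kappa)^2$ for real $t$, it follows that
\[
Q(z)=H+c-2\kappa(zU+z^{-1}U^*)\ge(1-\kappa)^2,\qquad|z|=1.
\]
Write $Q(z)=\sum_jQ_jz^j$ and $Q(z)^{-1}=\sum_lR_lz^l$. The first two derivatives of $Q^{-1}$ along the circle are bounded uniformly in $N$. Hence $\|R_l\|\le C/(1+l^2)$, with $C$ independent of $N$.

Let $E=UW^*-W^*U_0$. We write $o(1)$ for uniformly bounded operators that tend to zero on each vector of $\Hc$. Consistency gives $MW^*=W^*(cU_0+2\kappa U_0^*)+o(1)$ and $M^*W^*=W^*(cU_0^*+2\kappa U_0)+o(1)$. Using $HU=M-2\kappa U^*$ and $H=U(M^*-2\kappa U)$, we find
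\begin{align*}
HUW^*&=cW^*U_0+2\kappa U^*EU_0^*+o(1),\\
HW^*U_0&=cUW^*-2\kappa UEU_0+o(1).
\end{align*}
Subtraction shows that $Y=\sum_jQ_jEU_0^j$ is $o(1)$. Therefore $E=\sum_lR_lYU_0^l$ is $o(1)$ by dominated convergence. So is $U^*W^*-W^*U_0^*=-U^*EU_0^*$, and \eqref{eq:star} follows.
\end{proof}

For most other sets, least squares can lower its cost by corrupting an eigenvector that is already exact. Let $d(A)$ denote the minimum in \eqref{eq:ls}.

\begin{lemma}\label{lem:gain}
Suppose that $S$ is not collinear and that no ellipse contained in $S$ encloses $S$. Then, for each $\lambda\in S$, there is a $2\times2$ matrix $M$ with $d(\lambda\oplus M)<d(M)$.
\end{lemma}

\begin{proof}
We claim that some $D\in\Nc_3(S)$ has a two-dimensional compression $C$ outside the convex hull of $\Nc_2(S)$. The claim is invariant under real affine maps of the plane, applied to the real and imaginary parts of matrices. We may therefore assume that the ellipse of least area enclosing $S$ is the unit circle. Its intersection $Z$ with $S$ contains at least three points~\cite{john}, and by hypothesis it is not the whole circle.

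Let $z_1,z_2$ be the endpoints of a complementary arc of $Z$, and let $z_3\in Z$ be a third point. Choose a real affine function $\ell$ that vanishes at $z_1,z_2$ and is positive on the rest of $Z$. On the circle, $p(z)=\ell(z)|z-z_3|^2$ is a trigonometric polynomial of degree two. It is nonnegative on $Z$ and vanishes there only at $z_1,z_2,z_3$.

Put $D=\operatorname{diag}(z_1,z_2,z_3)$, $y=(1,1,1)^\top/\sqrt3$ and $x=Dy$. Let $C$ be the compression of $D$ to the span of $x$ and $y$. Suppose that $C=\sum_jt_jD_j$ is a convex combination with $t_j>0$ and $D_j\in\Nc_2(S)$. The $D_j$ are contractions and $Cy=x$ is a unit vector, so $D_jy=x$ for every $j$.

The spectral measure $\nu_j$ of $D_j$ at $y$ is thus supported in $Z$ and has mean $\langle x,y\rangle=(z_1+z_2+z_3)/3$. Moreover,
\[
\sum_jt_j\int z^2\dd\nu_j=\langle Cx,y\rangle=\langle D^2y,y\rangle.
\]
Hence $\sum_jt_j\int p\dd\nu_j=\frac13\sum_rp(z_r)=0$. Each $\nu_j$ has at most two atoms, so it is supported on two vertices of the triangle $z_1z_2z_3$. Its mean cannot then be the centroid. This proves the claim.

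Choose $M_0$ with $\re\tr(M_0^*C)>\max_{D'\in\Nc_2(S)}\re\tr(M_0^*D')=:m$. Since $S$ is bounded, as $t\to\infty$ we have
\begin{align*}
d(\lambda\oplus tM_0)^2&\le t^2\|M_0\|_\F^2-2t\re\tr(M_0^*C)+O(1),\\
d(tM_0)^2&=t^2\|M_0\|_\F^2-2tm+O(1).
\end{align*}
Take $M=tM_0$ with $t$ large.
\end{proof}

\begin{theorem}[Convergence of piDMD]\label{thm:ls}
Let $S\subset\C$ be compact.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $S$ is collinear or an ellipse, the spectral measures given by \eqref{eq:ls} converge weakly for every bounded consistent sequence and every choice of minimizers.
\item If $S$ is not collinear and no ellipse contained in $S$ encloses $S$, they fail to converge to $\mu_g$ for some $g$ and some bounded consistent sequence with unique minimizers.
\end{enumerate}
Every finite set, compact arc or Jordan curve falls under \textup{(a)} or \textup{(b)}.
\end{theorem}

\begin{proof}
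(a) By Lemma~\ref{lem:ellipse}, it remains to treat $S\subset\R$. A minimizer $B$ is also nearest to $X=(A+A^*)/2$. Stationarity under unitary conjugation gives $[B,X]=0$, and hence $(B-X)^2=\dist(X,S)^2$. Now \eqref{eq:fc} implies \eqref{eq:star}.

(b) Take $\lambda$ and $M$ as in Lemma~\ref{lem:gain}. Let $\K=\lambda I$ on $\ell^2$, let $W_N$ be the inclusion of $\C^{N+2}$, and put $A_N=\lambda I_N\oplus M$. This sequence is bounded and consistent. Its minimizers satisfy $\|A_N-B_N\|_\F\le d(\lambda\oplus M)$.

Suppose that the restriction of $B_N-\lambda$ to $\C^N$ tends to zero in norm along a subsequence. By normality, so does that of its adjoint. Thus $\|B_N-\lambda I_N\oplus C_N\|\to0$, where $C_N$ is the last $2\times2$ block of $B_N$. Any limit point $C$ of $C_N$ is then normal with spectrum in $S$, and $\|M-C\|_\F\le d(\lambda\oplus M)<d(M)$. This is impossible.

After conjugating $B_N$ by a unitary on $\C^N$, we therefore have $\|(B_N-\lambda)g\|\ge\delta>0$ for large $N$, where $g$ is the first basis vector. The spectral measures at $g$ do not converge to the point mass at $\lambda$. Replacing $A_N$ by $A_N+(B_N-A_N)/N$ preserves consistency and makes $B_N$ the unique minimizer.

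For the last assertion, finite sets and arcs contain no ellipse, and a Jordan curve containing an ellipse equals it.
\end{proof}

\begin{remark}
The sequences in \textup{(b)} carry bounded errors in directions that escape to infinity. They are not exact finite sections. The planar counterexamples of the next section are exact.
\end{remark}

\section{A general convergence criterion}\label{sec:general}

We now allow any rule. For one-dimensional $S$, a different rule repairs the failure of least squares. When $S$ contains a disc, no rule does.

\subsection{An index obstruction}

Let $\zeta=e^{2\pi i/3}$, and let $\Delta$ be the closed triangle with vertices $1,\zeta,\zeta^2$. It contains the disc $|z|\le1/2$. Let $Z$ be the $3\times3$ cyclic permutation matrix. For $n\ge2$, with basis $\delta_0,\dots,\delta_{n-1}$ of $\C^n$, define
\[
T_n\delta_j=\frac14\Big(1-\frac{j}{n-1}\Big)\delta_{j+1},\qquad A_n=T_n\oplus(Z\otimes I_n).
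\]
The numerical range of $A_n$ is $\Delta$, and in operator norm
\begin{equation}\label{eq:comm}
[T_n^*,T_n]=\tfrac1{16}\delta_0\delta_0^*+O(1/n).
\end{equation}
So the failure of normality is concentrated at $\delta_0$. The next lemma shows that it cannot be corrected near $\delta_0$ alone.

\begin{lemma}\label{lem:index}
Let $B_n$ be uniformly bounded normal matrices of size $4n$. Then there are $\delta>0$ and, for $n$ in an infinite set, real vectors $e_n=u_n\oplus d_n$ with $\|e_n\|\le1$, such that each fixed coordinate of $u_n$ is eventually zero and
\[
\|(B_n-A_n)e_n\|+\|(B_n-A_n)^*e_n\|\ge\delta.
\]
\end{lemma}

\begin{proof}
Put $E_n=B_n-A_n$, and let $\Pi_r$ project onto $\delta_0,\dots,\delta_{r-1}$. The numbers
\[
\gamma_r=\limsup_{n\to\infty}\big(\|E_n(I-\Pi_r)\|+\|E_n^*(I-\Pi_r)\|\big)
\]
decrease with $r$. If their limit is positive, a diagonal choice of vectors, followed by taking real or imaginary parts, proves the lemma.

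Suppose instead that $\gamma_r\to0$. Along a subsequence, $\Pi_rE_n\Pi_r$ converges to some $E^{(r)}$ for every $r$, and $\limsup_n\|E_n-E^{(r)}\|\le\gamma_r$. Hence $E^{(r)}$ converges in norm to a compact operator $E$ on $\ell^2$.

Let $T$ be one quarter of the unilateral shift. For finitely supported $x$, passing to the limit in $\|B_nx\|=\|B_n^*x\|$ gives $\|(T+E)x\|=\|(T+E)^*x\|$. Thus $T+E$ is normal. It is also Fredholm of index $-1$, whereas a normal Fredholm operator has index zero.
\end{proof}

The vectors $e_n$ depend on $n$, so this does not yet contradict strong convergence. We next realize a subsequence of the $A_n$ as finite sections of a single operator, in such a way that the $e_n$ approach one observable.

\begin{lemma}\label{lem:plant}
Let $e_n$ be as in Lemma~\ref{lem:index}. There are a normal operator $\K$ with spectrum in $\Delta$, indices $n_j\to\infty$, and isometries $W_j$ whose ranges increase and have dense union, such that
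\[
W_j^*\K W_j=A_{n_j}\quad\text{and}\quad W_je_{n_j}\text{ converges}.
\]
The vertices of $\Delta$ are eigenvalues of $\K$ of infinite multiplicity. Moreover, $\K$ is unitarily equivalent to the Koopman operator of a stationary Markov chain.
\end{lemma}

\begin{proof}
Orthogonal changes of basis in the second factor of $\C^3\otimes\C^n$ preserve $A_n$. We may therefore assume that $d_n\in\R^3\otimes\R^3$. Fix a free ultrafilter $\mathcal{U}$ on the index set, and put $d=\lim_{\mathcal{U}}d_n$.

\textit{Step 1: a common almost reducing subspace.} Consider $T=(T_n)$ and $u=(u_n)$ in the Hilbert space ultraproduct of the spaces $\C^n$. The constant sequences $\delta_j$ span a reducing subspace for $T$. Its orthogonal complement contains $u$, and $T$ is normal there by \eqref{eq:comm}.

Fix $0<\varepsilon\le1/16$. Partition the disc $|z|\le1/4$ into finitely many Borel sets of diameter less than $\varepsilon$ that are permuted by complex conjugation. The corresponding spectral components of $u$ span a finite-dimensional space. It contains $u$, is orthogonal to $\delta_0$, and is invariant under conjugation. A real orthonormal basis of it defines an isometry $F$ with $u=Fc$ for some vector $c$. With $\Lambda=F^*TF$, both $TF-F\Lambda$ and $T^*F-F\Lambda^*$ have norm less than $\varepsilon$.

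Represent $F$ by real isometries $F_n$. Let $I_\varepsilon\in\mathcal{U}$ be the set of $n$ for which all of
\[
\|T_nF_n-F_n\Lambda\|,\quad\|T_n^*F_n-F_n\Lambda^*\|,\quad\|F_nc-u_n\|,\quad\|F_n^*\delta_0\|,\quad\|d_n-d\|
\]
are less than $\varepsilon$.

\textit{Step 2: an exact embedding.} Let $n,m\in I_\varepsilon$ with $m\ge2n$. Put $\eta=16\varepsilon$, $\Pi=F_nF_n^*$ and
\begin{gather*}
C=\sqrt{1-\eta}\,F_mF_n^*,\qquad G=\sqrt\eta\,\Pi+(I-\Pi),\\
T'=G^{-1}(T_n-C^*T_mC)G^{-1}.
\end{gather*}
Relative to $\Pi$, the diagonal blocks of $T'$ have norm at most $1/4+2\varepsilon/\eta$. The off-diagonal blocks have norm at most $\varepsilon/\sqrt\eta$. Hence $\|T'\|\le1/2$, and the matrices
\[
Q_r=\tfrac13\big(I+\zeta^{-r}T'+\zeta^r(T')^*\big),\qquad r=0,1,2,
\]
are positive semidefinite. They satisfy $\sum_rQ_r=I$ and $\sum_r\zeta^rQ_r=T'$.

Choose unit vectors with $Zv_r=\zeta^rv_r$, where $v_0$ is real and $v_2=\overline{v_1}$. Then $\Gamma x=\sum_rv_r\otimes Q_r^{1/2}x$ is a real isometry with $\Gamma^*(Z\otimes I_n)\Gamma=T'$. This is Mirman's dilation for a triangle (see~\cite{choili}). Splitting the multiplicity space as $\C^m=\C^n\oplus\C^n\oplus\C^{m-2n}$, define
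\[
J:\C^{4n}\to\C^{4m},\qquad J(x\oplus y)=Cx\oplus(y,\Gamma Gx,0).
\]
Since $C^*C+G^2=I$, this is a real isometry. The definitions of $T'$ and $I_\varepsilon$, together with \eqref{eq:comm}, give
\begin{equation}\label{eq:J}
\begin{gathered}
J^*A_mJ=A_n,\qquad\|Je_n-e_m\|=O(\sqrt\varepsilon),\\
\|[A_m^*,A_m]J\|=O(\varepsilon+1/m),
\end{gathered}
\end{equation}
with absolute constants.

\textit{Step 3: the limit.} Let $\varepsilon_j=16^{-j}$. Choose $n_j\in I_{\varepsilon_1}\cap\dots\cap I_{\varepsilon_j}$ with $n_{j+1}\ge2n_j$, and let $J_j$ be the isometry of Step 2 for $(\varepsilon_j,n_j,n_{j+1})$. Let $\Hc$ be the inductive limit of these Hilbert spaces. Its canonical isometries satisfy $W_j=W_{j+1}J_j$.

By the first relation in \eqref{eq:J}, there is a contraction $\K$ with $W_j^*\K W_j=A_{n_j}$ for all $j$. Its numerical range, and hence its spectrum, lies in $\Delta$. By the second relation, $W_je_{n_j}$ is Cauchy. For $x\in\ran W_l$ and $j>l$ we have $W_j^*x\in\ran J_{j-1}$, so the third relation gives
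\[
[\K^*,\K]x=\lim_{j\to\infty}W_j[A_{n_j}^*,A_{n_j}]W_j^*x=0.
\]
Thus $\K$ is normal. Each $J_j$ acts as an inclusion on the second summand, so every vertex of $\Delta$ is an eigenvalue of infinite multiplicity.

\textit{Step 4: the Markov chain.} All the matrices $J_j$ and $A_{n_j}$ are real, so $\K$ commutes with a conjugation. By the spectral theorem, it is equivalent to a sum $M_x\oplus M_z\oplus M_{\bar z}$ of multiplication operators. Here $x:\Omega_2\to\Delta\cap\R$ and $z:\Omega_3\to\Delta$ are functions on finite measure spaces.

Define a chain on the disjoint union of $\Omega_2\times\mathbb{Z}_2$ and $\Omega_3\times\mathbb{Z}_3$ that fixes the first coordinate. It flips the $\mathbb{Z}_2$ coordinate with probability $(1-x)/2$. It adds $r$ to the $\mathbb{Z}_3$ coordinate with probability $p_r$, where $z=\sum_rp_r\zeta^r$ in barycentric coordinates. The normalized product measure is stationary. The Koopman operator is equivalent to $I\oplus M_x\oplus M_z\oplus M_{\bar z}$, and hence to $\K$.
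\end{proof}

\subsection{One-dimensional constraints}

We use the following extension of Lin's theorem. It was proved for finite CW complexes in~\cite{elp} and for compact spaces in~\cite{es}.

\begin{theorem}[\cite{elp,es}]\label{thm:stable}
Let $Y\subset\R^m$ be compact, with $\dim Y\le2$ and \v{C}ech cohomology $H^2(Y;\mathbb{Q})=0$. Let $y_j$ be a bounded sequence of $m$-tuples of Hermitian matrices of sizes $n_j$. Suppose that its image in $\prod_jM_{n_j}/\bigoplus_jM_{n_j}$ is a commuting tuple with joint spectrum in $Y$. Then the operator-norm distance from $y_j$ to $\Nc_{n_j}(Y)$ tends to zero.
\end{theorem}

We also need functions of noncommuting tuples. Let $\mathfrak{A}$ be the C*-algebra of all uniformly bounded assignments $A\mapsto c(A)$. Here $A$ ranges over Hermitian $k$-tuples of all sizes, and $c(A)$ is a matrix of the same size as $A$. Let $\mathfrak{U}\subset\mathfrak{A}$ be the unital C*-algebra generated by $A\mapsto\arctan A_a$, $1\le a\le k$.

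Evaluation at $1\times1$ tuples turns $c\in\mathfrak{U}$ into a bounded continuous function on $\R^k$, which defines $c(\Lc)$. By the Stone--Weierstrass theorem, every continuous function with a limit at infinity arises in this way. For any consistent sequence,
\begin{equation}\label{eq:nc}
W_Nc(A_N)W_N^*\to c(\Lc)\quad\text{strongly},\qquad c\in\mathfrak{U}.
\end{equation}
This follows from \eqref{eq:fc} for polynomials in the generators, and then by uniform approximation.

\begin{lemma}\label{lem:dim1}
If $S\subset\R^k$ is closed and $\dim S\le1$, then there is a convergent rule for $S$.
\end{lemma}

\begin{proof}
The plan is to cut every input into almost reducing blocks on which the constraint holds with increasing accuracy, and then to correct each block separately.

Embed $X=S\cup\{\infty\}$ in $\R^{k+1}$ by inverse stereographic projection. It is compact, and $\dim X\le1$ by the countable sum theorem~\cite{engelking}. Let $\mathfrak{U}_0\subset\mathfrak{U}$ consist of the elements whose scalar function has a limit at infinity. Restriction maps $\mathfrak{U}_0$ onto $C(X)$. Call its kernel $\mathfrak{I}$, and let $a$ be a tuple of self-adjoint lifts of the coordinate functions of $X$. The norm of a tuple means the largest norm of a component.

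The separable ideal $\mathfrak{I}$ has a quasicentral approximate unit $1-t_j$~\cite{arveson}. We may choose it so that
\[
0\le t_j\le1,\qquad t_jt_{j+1}=t_{j+1},
\]
with $\|t_jc\|\to0$ for $c\in\mathfrak{I}$ and $\|[t_j,c]\|\to0$ for $c\in\mathfrak{U}_0$.

\textit{Step 1: almost reducing projections.} Consider the tuples $(t_j^{1/2}at_j^{1/2},t_j)$, evaluated at any sequence of inputs. Modulo null sequences, $t=(t_j)$ commutes with $\mathfrak{U}_0$ and annihilates $\mathfrak{I}$. In an irreducible representation of the algebra they generate, $t$ is a scalar. If that scalar is nonzero, $\mathfrak{U}_0$ acts by evaluation at a point of $X$. The tuples therefore commute in the quotient, with joint spectrum in the cone
\[
Y=\{(\tau x,\tau):x\in X,\ 0\le\tau\le1\}.
\]
This cone is contractible and has dimension at most two, so Theorem~\ref{thm:stable} applies. Since the sequence of inputs was arbitrary, its conclusion is uniform in the input. We obtain commuting self-adjoint tuples $(y_j,\tau_j)$ in $\mathfrak{A}$, with joint spectrum in $Y$, such that
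\[
\|y_j-\tau_ja\|+\|\tau_j-t_j\|\to0.
\]
Put $q_j=\mathbf{1}_{[1/2,1]}(\tau_j)$. On its range, $\tau_j$ has an inverse of norm at most two. Hence $q_ja$ is within $o(1)$ of the self-adjoint tuple $q_j\tau_j^{-1}y_j$, and $\|[q_j,a]\|\to0$.

\textit{Step 2: nesting.} Let $r_j\in\mathfrak{A}$ be the range projection of $t_j$. Since $t_j(1-r_j)=0$ and $(1-t_j)r_{j+1}=0$,
\[
\|q_j(1-r_j)\|+\|(1-q_j)r_{j+1}\|\le4\|\tau_j-t_j\|\to0.
\]
Thus $q_j$ is within $o(1)$ of $r_{j+1}+(r_j-r_{j+1})q_j(r_j-r_{j+1})$. Replace $q_j$ by the spectral projection of this element for $[1/2,1]$. We still have $\|[q_j,a]\|\to0$, and now $r_{j+1}\le q_j\le r_j$.

In particular, the $q_j$ decrease. As $q_j=q_jt_{j-1}$, we have $\|q_jc\|\to0$ for $c\in\mathfrak{I}$. Moreover, $1-q_j=(1-q_j)(1-t_{j+1})$, and the scalar function of $1-t_{j+1}$ vanishes on $S$. By \eqref{eq:nc}, every consistent sequence satisfies
\begin{equation}\label{eq:deep}
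\lim_{N\to\infty}\|(1-q_j)(A_N)W_N^*g\|=0\qquad\text{for each fixed }j\text{ and }g.
\end{equation}
Pass to a subsequence of the $q_j$ for which $\sum_j\|[q_j,a]\|<\infty$.

\textit{Step 3: correcting the blocks.} Put $p_j=q_j-q_{j+1}$. These projections asymptotically commute with $a$ and annihilate $\mathfrak{I}$. So the compressions $p_jap_j$ satisfy the hypothesis of Theorem~\ref{thm:stable} for $X$, along any sequence of inputs. We obtain commuting self-adjoint tuples $b_j$ on $\ran p_j$, with joint spectrum in $X$, such that $\varepsilon_j=\|b_j-p_jap_j\|\to0$.

For each input, $q_j$ is eventually equal to a projection $q_\infty$, which commutes with $a$ and annihilates $\mathfrak{I}$. Define $b$ to be $b_j$ on $\ran p_j$, $a$ on $\ran q_\infty$, and a fixed point of $X$ on $\ran(1-q_1)$. This is a commuting tuple with joint spectrum in $X$, and
\[
\|(b-a)q_j\|\le\sup_{l\ge j}\varepsilon_l+2\sum_{l\ge j}\|[q_l,a]\|\to0.
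\]
Together with \eqref{eq:nc} and \eqref{eq:deep}, this gives $W_Nb(A_N)W_N^*\to a(\Lc)$ strongly.

The spectral measures of $b(A_N)$ therefore converge weakly on $X$ to $\mu_g$, which has no mass at $\infty$. Let $\psi:X\to S$ be the identity on $S$ and send $\infty$ to any point of $S$. It is continuous $\mu_g$-almost everywhere, so $\Phi(A)=\psi(b(A))$ is a convergent rule.
\end{proof}

\subsection{The dimension criterion}

\begin{theorem}[Existence of a convergent rule]\label{thm:main}
Let $S\subset\R^k$ be nonempty and closed, and suppose that $k=2$ or that $S$ is semialgebraic. Then a convergent rule for $S$, in the sense of Definition~\ref{def:rule}, exists if and only if $\dim S\le1$.

If $S\subset\C$ has an interior point, every rule fails on the exact finite sections of some bounded normal operator with spectrum in $S$, along increasing subspaces with dense union. If $S\supset\Delta$, this operator can be taken to be the Koopman operator of a stationary Markov chain.
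\end{theorem}

\begin{proof}
Sufficiency is Lemma~\ref{lem:dim1}.

Suppose that $S\subset\C$ has an interior point. After a complex affine change of variable, $S\supset\Delta$. Let $\Phi$ be a rule, and let $\rho:\C\to\Delta$ be the nearest-point map. Apply Lemma~\ref{lem:index} to $B_n=\rho(\Phi(A_n))$, and take $\K$ and $W_j$ from Lemma~\ref{lem:plant}.

If the spectral measures of $\Phi(A_{n_j})$ converged to those of $\K$ for every observable, so would those of $B_{n_j}$. By \eqref{eq:star}, $W_j(B_{n_j}-A_{n_j})W_j^*$ and its adjoint would tend strongly to zero. Since $W_je_{n_j}$ converges, this contradicts the lower bound in Lemma~\ref{lem:index}.

Finally, a semialgebraic set $S$ of dimension at least two admits a continuous injection $f:\Delta\to S$. By Tietze's theorem, $f$ extends to a compactly supported continuous map on $\R^2$, and $f^{-1}$ extends to a continuous map $\sigma:\R^k\to\Delta$. Lift the components of $f$ to a self-adjoint tuple $\hat f$ in the alg$\vphantom{x}$ebra $\mathfrak{U}$ for pairs. By \eqref{eq:nc}, $\hat f$ takes consistent sequences for $\K$ to consistent sequences for $f(\K)$. A convergent rule $\Phi$ for $S$ would thus give the convergent rule $A\mapsto\sigma(\Phi(\hat f(A)))$ for $\Delta$, which we have just excluded.
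\end{proof}

For least squares, the failure is typical among dictionaries and does not depend on how ties are broken. We give the set of orthonormal bases of $\Hc$ the topology of termwise convergence, which makes it a Polish space.

\begin{corollary}[Generic divergence of piDMD]\label{cor:generic}
Let $S\subset\C$ be closed with nonempty interior. There are a bounded normal operator $\K$ with spectrum in $S$ and an observable $g$ with the following property. For a dense $G_\delta$ set of orthonormal bases $(\psi_j)$, no sequence of minimizers of \eqref{eq:ls} for the exact finite sections on $\operatorname{span}\{\psi_1,\dots,\psi_N\}$ has spectral measures converging weakly to $\mu_g$. If $S$ is $\C$ or the closed unit disc, $\K$ can be taken to be the Koopman operator of a stationary Markov chain.
\end{corollary}

\begin{proof}
Again assume that $S\supset\Delta$. Apply the preceding proof to a rule that selects minimizers $B_j$ for $A_{n_j}$. Along a subsequence, there are $g$, a bounded continuous $f$ and $\delta>0$ such that the computed integral of $f$ differs from $\int f\dd\mu_g$ by more than $2\delta$.

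In an eigenbasis of $B_j$, each eigenvalue is a point of $S$ nearest to the corresponding diagonal entry of $A_{n_j}$. That entry lies in $\Delta\subset S$, so the spectrum of $B_j$ lies in $\Delta$. Barycentric coordinates then give an isometry $\Gamma_j$ with $\Gamma_j^*\K\Gamma_j=B_j$, built from eigenvectors of $\K$ at the vertices of $\Delta$ that are orthogonal to $\ran W_j$. Put
\[
W_j'=\sqrt{1-1/j}\,W_j+\sqrt{1/j}\,\Gamma_j.
\]
The corresponding finite section is $(1-1/j)A_{n_j}+B_j/j$, whose only minimizer is $B_j$. Since $\|W_j'-W_j\|\to0$, the error still exceeds $\delta$ for large $j$.

Let $O_m$ be the set of bases for which, at some $N\ge m$, every minimizer has error greater than $\delta$. It is open, because minimizers for a convergent sequence of matrices are bounded and accumulate only at minimizers for the limit. To see that it is dense, project finitely many vectors of a given basis onto $\ran W_j'$, with $j$ large, and orthonormalize them. Complete them first to a basis of $\ran W_j'$ and then to a basis of $\Hc$. Baire's theorem applied to $\bigcap_mO_m$ finishes the proof.
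\end{proof}

\begin{remark}
The rule in Lemma~\ref{lem:dim1} is not explicit, because it relies on Theorem~\ref{thm:stable}. For $k\ge3$, our counterexamples are consistent sequences that need not be exact finite sections. The Markov chains constructed above are not ergodic.
\end{remark}

\section{A convergent algorithm in every dimension}\label{sec:bisect}

By Theorem~\ref{thm:main}, higher-dimensional constraints require additional input. We show that little is needed. The algorithm repeatedly splits the dictionary space by Hermitian eigendecompositions. Related recursions are used to localize electronic orbitals~\cite{gygi,swl}.

Fix $\theta\in\R$ and enumerate all half-spaces
\[
H_l=\{x\in\R^k:x_{a_l}\ge t_l\},\qquad1\le a_l\le k,\quad t_l\in\theta+\mathbb{Q}.
\]
A binary word $w$ of length $l$ defines a cell $C_w$, obtained by intersecting $H_r$ or its complement for $r\le l$, according as $w_r=1$ or $0$. Given Hermitian $n\times n$ matrices $F_l$ that estimate $\Ec(H_l)$, \textit{bisection DMD} proceeds as follows.

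\begin{enumerate}[label=\arabic*.]
\item Start from $\Pi_\emptyset=I$. For $l=1,\dots,n$ and each word $w$ of length $l-1$, set
\[
\Pi_{w1}=\mathbf{1}_{(1/2,\infty)}(\Pi_wF_l\Pi_w),\qquad\Pi_{w0}=\Pi_w-\Pi_{w1}.
\]
\item For each word $w$ of length $n$, choose $s_w\in S\cap C_{w'}$, where $w'$ is the longest prefix of $w$ whose cell meets $S$.
\item Return $B=\sum_{|w|=n}s_w\Pi_w\in\Nc_n(S)$.
\end{enumerate}

At most $n$ projections are nonzero at each level. We consider two choices of $F_l$, writing $a=a_l$ and $t=t_l$. The first is
\begin{equation}\label{eq:F1}
F_l=\mathbf{1}_{[t,\infty)}(A_a).
\end{equation}
The second uses the matrix $R_a=(\Lc_aW)^*(\Lc_aW)$ of Residual DMD~\cite{resdmd}, for each self-adjoint component $\Lc_a$:
\begin{equation}\label{eq:F2}
\begin{aligned}
D_l&=I-(A_a-t)(R_a-2tA_a+t^2)^\dagger(A_a-t),\\
F_l&=D_l+(I-D_l)\mathbf{1}_{[t,\infty)}(A_a)(I-D_l),
\end{aligned}
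\end{equation}
where $\dagger$ is the pseudoinverse. The role of $D_l$ is to detect spectral mass on the boundary of $H_l$.

\begin{theorem}[Convergence of bisection DMD]\label{thm:bisect}
Let $\Lc$ be a commuting tuple of self-adjoint operators, possibly unbounded, with joint spectrum in a closed set $S\subset\R^k$. The spectral measures computed by bisection DMD converge weakly to $\mu_g$, for all $g\in\Hc$, in each of the following cases.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The input is any consistent sequence, $F_l$ is given by \eqref{eq:F1}, and $\theta$ avoids a countable set that depends only on $\Lc$. This holds almost surely when $\theta$ is uniform on $[0,1]$.
\item Assumption~\ref{ass:core} holds, the matrices $A_a$ and $R_a$ are exact, $F_l$ is given by \eqref{eq:F2}, and $\theta$ is arbitrary.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that, for each $l$,
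\begin{equation}\label{eq:Fconv}
W_NF_lW_N^*\to\Ec(H_l)\quad\text{strongly}.
\end{equation}
In case (a), exclude those $\theta$ for which $\theta+\mathbb{Q}$ contains an eigenvalue of some $\Lc_a$. Then \eqref{eq:Fconv} follows from \eqref{eq:fc}.

In case (b), let $Q_N$ be the orthogonal projection onto $(\Lc_a-t)\ran W_N$, so that $D_l=W_N^*(I-Q_N)W_N$. The range of $Q_N$ lies in $\ran(\Lc_a-t)$. By Assumption~\ref{ass:core}, these ranges approximate every vector in the closure of $\ran(\Lc_a-t)$. Hence $W_ND_lW_N^*$ converges strongly to the projection onto $\ker(\Lc_a-t)$. Vectors orthogonal to this kernel have no spectral mass at $t$, so \eqref{eq:fc} applies to them and gives \eqref{eq:Fconv}.

We next claim that $W_N\Pi_wW_N^*\to\Ec(C_w)$ strongly for each fixed word $w$. If this holds for a word of length $l-1$, then $W_N\Pi_wF_l\Pi_wW_N^*$ converges strongly to the projection $\Ec(C_{w1})$. Its spectral projection for $(1/2,\infty)$ has the same limit. The claim follows by induction.

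Let $\|g\|=1$, let $f$ be bounded and Lipschitz, and let $\varepsilon>0$. For some fixed $l$, the cells of level $l$ that meet $S$ and have diameter less than $\varepsilon$ carry $\mu_g$-mass at least $1-\varepsilon$. For each such cell $C_w$, the descendants of $w$ have labels in $C_w$, and their total computed mass tends to $\mu_g(C_w)$. Writing $\mu_{g,N}$ for the computed measure, we conclude that
\[
\limsup_{N\to\infty}\Big|\int f\dd\mu_{g,N}-\int f\dd\mu_g\Big|\le\varepsilon\big(\operatorname{Lip}(f)+2\|f\|_\infty\big).
\]
Letting $\varepsilon\to0$ proves the theorem.
\end{proof}

\begin{remark}
For a fixed $\theta$, the algorithm with \eqref{eq:F1} is a rule in the sense of Definition~\ref{def:rule}. By Theorem~\ref{thm:main}, the exceptional set in \textup{(a)} therefore cannot be removed when $S\subset\C$ has an interior point.
\end{remark}

\begin{thebibliography}{99}

\bibitem{williams} M.~O. Williams, I.~G. Kevrekidis, C.~W. Rowley, A data-driven approximation of the Koopman operator: Extending dynamic mode decomposition, J. Nonlinear Sci. 25 (2015) 1307--1346.

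\bibitem{korda} M. Korda, I. Mezi\'c, On convergence of extended dynamic mode decomposition to the Koopman operator, J. Nonlinear Sci. 28 (2018) 687--710.

\bibitem{baddoo} P.~J. Baddoo, B. Herrmann, B.~J. McKeon, J.~N. Kutz, S.~L. Brunton, Physics-informed dynamic mode decomposition, Proc. R. Soc. A 479 (2023) 20220576.

\bibitem{mpedmd} M.~J. Colbrook, The mpEDMD algorithm for data-driven computations of measure-preserving dynamical systems, SIAM J. Numer. Anal. 61 (2023) 1585--1608.

\bibitem{bc} N. Boull\'e, M.~J. Colbrook, On the convergence of Hermitian dynamic mode decomposition, arXiv:2401.03192 (2024).

\bibitem{multiverse} M.~J. Colbrook, The multiverse of dynamic mode decomposition algorithms, arXiv:2312.00137 (2023).

\bibitem{resdmd} M.~J. Colbrook, A. Townsend, Rigorous data-driven computation of spectral properties of Koopman operators for dynamical systems, Commun. Pure Appl. Math. 77 (2024) 221--283.

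\bibitem{limits} M.~J. Colbrook, I. Mezi\'c, A. Stepanenko, Adversarial dynamical systems characterize when data-driven learning succeeds or fails, arXiv:2407.06312 (2024).

\bibitem{box} F. Fischer, D. Burgarth, D. Lonigro, Quantum particle in the wrong box (or: the perils of finite-dimensional approximations), arXiv:2412.15889 (2024).

\bibitem{lin} H. Lin, Almost commuting selfadjoint matrices and applications, Fields Inst. Commun. 13 (1997) 193--233.

\bibitem{elp} S. Eilers, T.~A. Loring, G.~K. Pedersen, Stability of anticommutation relations: An application of noncommutative CW complexes, J. Reine Angew. Math. 499 (1998) 101--143.

\bibitem{es} D. Enders, T. Shulman, Almost commuting matrices, cohomology, and dimension, Ann. Sci. \'Ec. Norm. Sup\'er. 56 (2023).

\bibitem{fr} P. Friis, M. R{\o}rdam, Approximation with normal operators with finite spectrum, and an elementary proof of a Brown--Douglas--Fillmore theorem, Pacific J. Math. 199 (2001) 347--366.

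\bibitem{bdf} L.~G. Brown, R.~G. Douglas, P.~A. Fillmore, Unitary equivalence modulo the compact operators and extensions of C*-algebras, in: Lecture Notes in Math. 345, Springer, 1973, pp. 58--128.

\bibitem{davidson} K.~R. Davidson, Almost commuting Hermitian matrices, Math. Scand. 56 (1985) 222--240.

\bibitem{st} A.~P.~W. S{\o}rensen, H. Thiel, A characterization of semiprojectivity for commutative C*-algebras, Proc. Lond. Math. Soc. 105 (2012) 1021--1046.

\bibitem{engelking} R. Engelking, Dimension Theory, North-Holland, 1978.

\bibitem{ruhe} A. Ruhe, Closest normal matrix finally found!, BIT 27 (1987) 585--598.

\bibitem{rs} M. Reed, B. Simon, Methods of Modern Mathematical Physics I: Functional Analysis, Academic Press, 1980.

\bibitem{john} F. John, Extremum problems with inequalities as subsidiary conditions, in: Studies and Essays Presented to R. Courant, Interscience, 1948, pp. 187--204.

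\bibitem{choili} M.-D. Choi, C.-K. Li, Numerical ranges and dilations, Linear Multilinear Algebra 47 (2000) 35--48.

\bibitem{arveson} W. Arveson, Notes on extensions of C*-algebras, Duke Math. J. 44 (1977) 329--355.

\bibitem{gygi} F. Gygi, Compact representations of Kohn--Sham invariant subspaces, Phys. Rev. Lett. 102 (2009) 166406.

\bibitem{swl} K.~D. Stubbs, A.~B. Watson, J. Lu, Iterated projected position algorithm for constructing exponentially localized generalized Wannier functions for periodic and nonperiodic insulators in two dimensions and higher, Phys. Rev. B 103 (2021) 075125.

\end{thebibliography}

\end{document}
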